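# Mixed-Linear Forgetting with an Optimal Number of Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

Mixed-Linear Forgetting removes training samples from a linearized network by approximately solving a quadratic problem and adding Gaussian noise. Its bound on the remaining information requires a pass over the retained data for every request, grows with the number of parameters, and levels off at a floor set by the mini-batch noise. We remove all three limitations under the same assumptions on the loss. Our procedure carries only the weights from one request to the next. Once its budget of $\tau$ per-sample gradients exceeds an explicit threshold, the information remaining after $K$ requests is at most $(K+1)e^{-\tau/(160\kappa)}$, where $\kappa$ is the condition number. The threshold does not depend on the dimension and can be far below the size of the dataset. We prove that it is optimal up to an absolute constant among procedures that keep only the weights and imitate retraining with Gaussian noise. A variant with random running time leaves exactly zero information.

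## 1. Introduction

Suppose a deployed model must honor a stream of deletion requests, and nothing except its weights and the remaining data may be kept between them. How much of that data has to be revisited for each request? How fast does the information about the deleted samples disappear as more of it is revisited?

Golatkar, Achille, Ravichandran, Polito and Soatto [1] made these questions tractable for deep networks. They linearize the network around weights trained on data that is never deleted, so that the loss on the deletable data becomes quadratic. For each request they compute a full gradient, take $T$ steps of SGD with batch size $B$, and add noise of variance $\sigma^2$. Their main theorem bounds the remaining information by an expression that is at least

$$
(1-\kappa^{-2})^{T}\Big(\frac{\kappa^2r^2R^2}{\sigma^2}+d\Big)+\frac{\sigma_\ell}{B\beta\sigma^2}. \tag{1}
$$

Here $r$ is the fraction of the $n$ samples removed by one request, $R$ bounds the norm of the optimal weights, $d$ is their dimension, $\beta$ is the smoothness constant, and $\sigma_\ell$ measures the SGD noise. In the worst case, bringing (1) below $\varepsilon$ takes at least of order $n+\kappa R^2/(\sigma^2\varepsilon)$ per-sample gradients for each request.

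The factor $1/\varepsilon$ is the price of hiding an estimation error under independent noise. We instead let the shape of the noise depend on the sampled estimates, in such a way that the resulting update is Gaussian with the correct mean, up to an exponentially small error.

Our contributions are as follows.

1. We reach remaining information $\varepsilon$ after $K$ requests with a worst-case budget per request of
$$
O\Big(\kappa\,\min\Big\{K,\frac1{\kappa r}\Big\}\frac{\kappa^2r^2R^2}{\sigma^2}+\kappa\log\frac{K+1}{\varepsilon}\Big).
$$
2. We prove that the first term is optimal, jointly in $\kappa,r,R,\sigma$ and $K$. For $\varepsilon\le1/K^2$, and below a small constant, this holds until the term reaches $n$.
3. We give a variant that leaves zero information. For a single request and $d\ge\log n$, we determine its optimal expected cost up to a constant whenever that cost is sublinear and the first term above exceeds a constant multiple of $\kappa$.

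## 2. Related Work

**Forgetting.** Newton updates [3, 4, 5] use the Hessian, and exact removal for ridge regression can be done from stored sufficient statistics [6]. Both involve $d\times d$ matrices, which the setting of [1] is designed to avoid. Ullah et al. [7] obtain exact removal at a small expected cost by storing and repairing the training trajectory.

Descent-to-Delete [8] and the noisy gradient methods [9, 10, 11] can operate on the weights alone. Their guarantees improve geometrically with the number of steps, but every step is a pass over the retained data.

The closest method without such a pass is Variance-Reduced Unlearning [12]. Like ours, it uses gradients of the batch being deleted. It treats one request, starts from the exact minimizer, and has a cost that is quadratic in $r$ and in the inverse privacy parameter. It also covers non-quadratic losses, which we do not. For quadratic losses we handle sequences of requests, reduce the dependence on the privacy level to an additive logarithm, and prove a matching lower bound.

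**Sampling with unbiased estimates.** Chen, Chewi, Daskalakis and Rakhlin [13] showed that stochastic gradients suffice for sampling at a cost polylogarithmic in the accuracy. Chen, Chewi, Lu and Zhang [14] track Gaussians centered at iterates that are never computed, and our procedure uses the same principle. In those bounds the logarithms multiply the other terms. Our sampler has an additive logarithm and a deterministic budget, which is what permits a constant-factor characterization.

The sampler combines the Poisson estimator of an exponential [15] with the matching-polynomial recurrence of Heilmann and Lieb [16]. Converting a signed kernel into a sampler also appears in [17]. Our two linear estimators adapt the stochastic Neumann series of [18] and the equivalence between geometric iterate averaging and ridge regularization [19].

## 3. Preliminaries and Notations

We use the assumptions of the formal theorem of [1]. Sample $i$ has a convex quadratic loss $\ell_i:\mathbb R^d\to[0,\infty)$ with $\ell_i(0)\le M$. The regularized loss $\hat\ell_i(w)=\ell_i(w)+\frac\mu2\|w\|^2$ has Hessian $H_i\preceq\beta I$. Put $\kappa=\beta/\mu$ and $R=\sqrt{2M/\mu}$. By increasing $\beta$ we may assume $\kappa\ge2$.

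For a dataset $D$, let $L_D$ be the average of its regularized losses, with Hessian $H_D$ and minimizer $w_D^*$. Since $\frac\mu2\|w_D^*\|^2\le L_D(0)\le M$, we have $\|w_D^*\|\le R$.

The initial dataset $D_0$ has $n$ samples. Request $k\le K$ removes a batch $F_k$ of $b$ samples and leaves $D_k$. As in [1], $Kb\le n/2$, and the requests do not depend on the randomness of the algorithm. Write $w_k^*=w_{D_k}^*$ and

$$
r=\frac bn,\qquad \theta=\min\{1,\kappa r\},\qquad K_*=\min\{K,1/\theta\},\qquad \Lambda=\frac{K_*\theta^2R^2}{\sigma^2}.
$$

A *query* evaluates one gradient $\nabla\ell_i(w)$. A product $H_ix$ takes two queries. We denote the standard Gaussian density by $\varphi$ and absolute positive constants by $c$ and $C$. The Hellinger distance is given by $\mathrm{Hel}^2(p,q)=\int(\sqrt p-\sqrt q)^2$, which is at most both $\mathrm{KL}(p\|q)$ and $\chi^2(p\|q)$.

## 4. The Forgetting Problem

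Training produces weights $w_0$. A *stateless procedure* computes $w_k$ from $w_{k-1}$, the index $k$, the batch $F_k$, fresh randomness, and access to $D_k$. It then discards $F_k$.

**Remaining information.** Fix variances $v_0,\dots,v_K\in(0,\sigma^2]$ that do not depend on the data. For a given dataset and request sequence, define the *certificate*

$$
\mathrm{KL}_k=\mathrm{KL}\big(\operatorname{law}(w_k)\,\big\|\,\mathcal N(w_k^*,v_kI)\big).
$$

Its second argument describes exact retraining followed by Gaussian noise, so a small certificate guarantees accuracy as well as forgetting. Conditional mutual information is the smallest expected divergence to a reference law that depends only on the conditioning variable. Therefore, for every distribution of the data,

$$
\mathcal I(F_1,\dots,F_k;\,w_k\mid D_k)\le\mathbb E\,\mathrm{KL}_k. \tag{2}
$$

If the deleted samples are independent of the retained ones, (2) also bounds the unconditional mutual information. The bounds in [1, 2] are likewise obtained by comparison with noisy retraining.

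## 5. Forgetting Procedure

**The ideal update.** For $h\in[0,1]$ and $t>0$, let

$$
\boxed{\,w_k=(1-h)w_{k-1}+\Delta_k,\qquad \Delta_k\sim\mathcal N\big(w_k^*-(1-h)w_{k-1}^*,\;tI\big),\,} \tag{3}
$$

with $\Delta_k$ independent of $w_{k-1}$. This maps $\mathcal N(w_{k-1}^*,vI)$ to $\mathcal N(w_k^*,((1-h)^2v+t)I)$. We use one of two schedules.

- If $K\ge1/\theta$, take $h=\theta$, $t=\theta(2-\theta)\sigma^2$ and $v_k=\sigma^2$.
- If $K<1/\theta$, take $h=0$, $t=\sigma^2/(2K)$ and $v_k=\sigma^2/2+kt$.

In both cases $t\ge\sigma^2/(2K_*)$.

**Estimating the mean.** Neither minimizer in (3) is known. Because the loss is quadratic, $O(\kappa)$ expected queries still produce a random vector $X$ with exactly the required mean and with $\|X\|\le8\theta R$ (Lemma 1). The estimate does not use the current weights. This keeps earlier noise, and with it the dimension, out of the analysis.

**From estimates to a Gaussian.** Let $Y=X/\sqrt t$ and $\alpha=\mathbb EY$, and let $a$ bound $\|Y\|$. We need a draw from $\mathcal N(\alpha,I)$. For $N\sim\mathrm{Poisson}(\lambda)$ and independent copies $Y_j$ of $Y$,

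$$
\mathbb E\Big[\prod_{j=1}^N\Big(1-\frac{Y_j\cdot\nabla}{\lambda}\Big)\varphi(z)\Big]=\varphi(z-\alpha). \tag{4}
$$

The function inside the expectation is computable from the copies, and it integrates to one. For $\lambda$ somewhat larger than $a^2$ it is also positive outside a negligible set. We draw $z$ from it, restricted to a set where it is positive, and put $\Delta_k=\sqrt t\,z$ (Lemma 3). For exact forgetting we slightly reduce this density, and supply the missing mass by reading the whole dataset with very small probability (Lemma 4).

## 6. Bounds on Remaining Information

**Theorem 1 (Informal).** *With at most $\tau\ge C\kappa(1+\Lambda)$ queries per request,*

$$
\mathcal I(F_1,\dots,F_K;\,w_K\mid D_K)\le(K+1)\exp\Big(-\frac{\tau}{160\kappa}\Big).
$$

*With $O\big(1+\kappa\Lambda+\kappa\sqrt{\Lambda(d+\log n)}\big)$ expected queries per request, the remaining information is zero.*

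**Theorem 2 (Informal).** *Let $\Lambda\ge C$ and $\varepsilon\le c$. A stateless procedure whose certificates are all at most $\varepsilon$ needs a budget of at least*

$$
c\min\Big\{\kappa\Lambda,\ \frac{n}{1+K_*\sqrt\varepsilon}\Big\}.
$$

*For $K=1$ and $\varepsilon=0$, it needs at least $c\min\{n,\ \kappa\Lambda+\kappa\sqrt{\Lambda d}\}$ queries in expectation.*

The formal statements are Theorems 3 and 4 in the appendix.

**Comparison with (1).** Since $K_*\theta^2\le\theta\le1$, the cost of certifying information $\varepsilon$ changes from

$$
n+\frac{\kappa R^2}{\sigma^2\varepsilon}\qquad\text{to at most order}\qquad \theta\,\frac{\kappa R^2}{\sigma^2}+\kappa\log\frac{K+1}\varepsilon .
$$

For example, fix $\kappa$, take $\sigma=Rn^{-3/4}$, and delete half of the samples one at a time. Then $O(\sqrt n)$ queries per request leave $e^{-\Omega(\sqrt n)}$ nats, in any dimension. In the worst case, (1) requires order $n^{3/2}$ queries to certify even a small constant.

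**The optimal budget.** Suppose the assumptions of Theorem 4(a) hold, $\varepsilon\ge(K+1)e^{-\Lambda}$, and $\kappa\Lambda\le n/(1+K_*\sqrt\varepsilon)$. The two theorems then show that the smallest budget achieving certificate $\varepsilon$ is $\Theta(\kappa\Lambda)$. Within this range, stronger forgetting costs only a constant factor.

**Number of requests.** The threshold grows linearly in $K$ until $K=1/(\kappa r)$. After that it stays at $\kappa^2rR^2/\sigma^2$, because the contraction in (3) removes noise as fast as it is added.

**Role of the dimension.** The dimension matters only when the certificate must be exactly zero. Theorem 2 shows that the factor $\sqrt d$ is then unavoidable.

**Arithmetic.** The theorems count queries. The optimal count can be attained with additional arithmetic polynomial in $\Lambda$, $K$ and $1/\varepsilon$. With a logarithmic factor more queries, the expected arithmetic is $O(d)$ times the query bound (Remark 1). For the exact variant we bound only the queries.

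## 7. Conclusion

For quadratic losses, the information left by stateless forgetting can be made to decay exponentially in the number of individual gradients, with no floor and no pass over the data. We have located the budget at which this decay can begin, up to a constant.

The constants are large, and we report no experiments. The guarantees concern non-adaptive requests and an attacker who sees the current weights. The lower bounds concern the certificate, since mutual information alone can be made zero by discarding the model. We leave open the best decay exponent above the threshold, and the optimal expected cost of exact forgetting over many requests.

## Appendix A. Theoretical Results

Lemmas 1–4 prepare the upper bounds, and Lemmas 5–6 prepare the lower bounds.

**Lemma 1.** *For every dataset $D$, $O(\kappa)$ expected queries produce a random vector $U_D$ with $\mathbb EU_D=w_D^*$ and $\|U_D\|\le2R$. For either schedule and each request $k$, one can generate $X$ with*

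$$
\mathbb EX=w_k^*-(1-h)w_{k-1}^*,\qquad\|X\|\le8\theta R.
$$

*One copy of $X$ or $U_D$ takes at most $9\kappa$ queries on average. With probability at least $1-e^{-8m}$, $m$ independent copies take at most $80\kappa m$ queries.*

*Proof.* Let $p=1/(2\kappa)$ and draw $T$ with $\Pr(T=j)=p(1-p)^j$ for $j\ge0$. With independent uniform indices $i_j\in D$, set

$$
x_0=0,\qquad x_{j+1}=x_j-\frac{\nabla\ell_{i_j}(x_j)}{\beta-\mu},\qquad U_D=2\Big(\frac{1-2p}{1-p}\Big)^Tx_T .
$$

Convexity gives $\langle\nabla\ell_i(x),x\rangle\ge\ell_i(x)-M$. Smoothness and nonnegativity give $\|\nabla\ell_i(x)\|^2\le2(\beta-\mu)\ell_i(x)$. Expanding the square,

$$
\|x_{j+1}\|^2\le\|x_j\|^2+\frac{2M}{\beta-\mu}\le\|x_j\|^2+\frac{2R^2}\kappa .
$$

Since $1-2p\le(1-p)^2$, it follows that $\|U_D\|^2\le8R^2(T/\kappa)e^{-T/\kappa}\le4R^2$.

The mean of $U_D$ is $\bar x=\sum_j\kappa^{-1}(1-\kappa^{-1})^j\,\mathbb Ex_j$. Let $\ell_D$ be the average unregularized loss. Its gradient is affine and $x_0=0$, so

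$$
\bar x=(1-\kappa^{-1})\Big(\bar x-\frac{\nabla\ell_D(\bar x)}{\beta-\mu}\Big).
$$

This says $\mu\bar x+\nabla\ell_D(\bar x)=0$, that is, $\bar x=w_D^*$.

Next draw $T'$ geometric in the same way with parameter $1/\kappa$. Let $\Pi$ be the product of $T'$ matrices $(\beta I-H_i)/(\beta-\mu)$ with independent uniform $i\in D_k$. Then $\|\Pi\|\le1$ and

$$
\mathbb E\Pi=\kappa^{-1}\sum_{j\ge0}(I-H_{D_k}/\beta)^j=\mu H_{D_k}^{-1}.
$$

The optimality condition for $w_{k-1}^*$ gives

$$
w_k^*-w_{k-1}^*=\frac b{|D_k|}H_{D_k}^{-1}\nabla L_{F_k}(w_{k-1}^*).
$$

Take $f$ uniform in $F_k$ and, with all ingredients independent, define

$$
V=\frac{b}{\mu|D_k|}\,\Pi\,\nabla\hat\ell_f(U_{D_{k-1}}),\qquad X=(1-h)V+hU_{D_k}.
$$

Gradients are affine, so $\mathbb EV=w_k^*-w_{k-1}^*$ and $X$ has the stated mean. Moreover $\|\nabla\hat\ell_f(U_{D_{k-1}})\|\le2\beta R+\sqrt{2\beta M}\le3\beta R$, and hence $\|V\|\le6\kappa rR$. If $\theta<1$, this gives $\|X\|\le8\theta R$. If $\theta=1$, then $h=1$ and $\|X\|\le2R$.

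The number of queries is $Q\le1+T_1+T_2+2T'$, where $T_1,T_2$ are the lengths of the two SGD runs. The three lengths are independent, and each is stochastically dominated by an exponential variable of mean $2\kappa$. Thus $\mathbb EQ\le9\kappa$ and $\mathbb Ee^{Q/(8\kappa)}\le e^{1/16}(4/3)^2\cdot2<e^2$. Markov's inequality bounds the probability that $m$ copies exceed $80\kappa m$ queries by $e^{2m-10m}$. ∎

**Lemma 2.** *Let $m\ge1$ be an integer, $\varrho=1/(16\sqrt m)$, and $\|y_1\|,\dots,\|y_N\|\le\varrho$. Define the polynomial $P$ and the set $G$ by*

$$
P\varphi=\prod_{j=1}^N(1-y_j\cdot\nabla)\varphi,\qquad G=\{z:|\langle y_j,z\rangle|\le\tfrac12\text{ for all }j\}.
$$

*Then:*

1. *$P(z)=\mathbb E_\zeta\prod_j(1+\langle y_j,z+\mathrm i\zeta\rangle)$, where $\zeta\sim\mathcal N(0,I)$ and the pairing is bilinear. Also $\int P\varphi=1$.*
2. *$\|P\|_{L^2(\varphi)}\le(1+\varrho\sqrt{2N})^N$. This is at most $2^m$ if $N\le m$, and at most $(2\sqrt{N/m})^N$ if $N>m$.*
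3. *If $N\le m$, then $0<P\le2^N$ on $G$.*

*Proof.* For (1), differentiate the identity $\varphi(z-y)=\varphi(z)\mathbb E_\zeta e^{\langle y,z+\mathrm i\zeta\rangle}$ repeatedly in $y$ at $y=0$. The integral equals one because every derivative of $\varphi$ integrates to zero.

For (2), let $z$ be standard Gaussian and independent of $\zeta$. Then

$$
\mathbb E|\langle y_j,z+\mathrm i\zeta\rangle|^{2N}=(2\|y_j\|^2)^NN!\le(2N\varrho^2)^N.
$$

Apply the inequalities of Jensen, Hölder and Minkowski to (1).

For (3), let $P_S$ be the polynomial built from the vectors indexed by $S$. By (1), $\nabla P_S=\sum_{j\in S}y_jP_{S\setminus j}$. Applying $1-y_l\cdot\nabla$ to $P_{S\setminus l}\varphi$ therefore gives, for $l\in S$,

$$
P_S=(1+\langle y_l,z\rangle)P_{S\setminus l}-\sum_{j\in S\setminus l}\langle y_l,y_j\rangle P_{S\setminus\{l,j\}}. \tag{5}
$$

We show by induction on $|S|$ that $P_S/P_{S\setminus l}\in[1/4,7/4]$ on $G$, starting from $P_\emptyset=1$. Divide (5) by $P_{S\setminus l}$. The first term lies in $[1/2,3/2]$. By the induction hypothesis, the sum has absolute value at most $4N\varrho^2\le1/4$. This completes the induction, and multiplying the ratios proves (3). ∎

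For the next two lemmas, let $Y$ be a random vector with $\|Y\|\le a$ and mean $\alpha$. Put $C_0=(32e^9)^2$, fix an integer $m\ge\max\{1,C_0a^2\}$, and set $\lambda=16a\sqrt m$. Draw $N\sim\mathrm{Poisson}(\lambda)$, and form $P$ and $G$ from $y_j=Y_j/\lambda$. These vectors have norm at most $\varrho$.

Write $\pi_N$ for the Poisson probabilities. Independence and Lemma 2(1) give

$$
\bar P_N(z):=\mathbb E[P(z)\mid N]=\mathbb E_\zeta\big(1+\langle\alpha,z+\mathrm i\zeta\rangle/\lambda\big)^N .
$$

By dominated convergence,

$$
\sum_N\pi_N\bar P_N(z)=\mathbb E_\zeta e^{\langle\alpha,z+\mathrm i\zeta\rangle}=\frac{\varphi(z-\alpha)}{\varphi(z)},
$$

which proves (4). Finally, $\pi_N\le(e\lambda/N)^N$ and $2e\lambda/m\le e^{-8}$ imply

$$
\sum_{N>m}\pi_N\big(2\sqrt{N/m}\big)^N\le\sum_{N>m}e^{-8N}\le\tfrac12e^{-8m}. \tag{6}
$$

**Lemma 3.** *Consider the following sampler. If $N\le m$, draw the $N$ copies of $Y$ and output a point with density proportional to $P\varphi\mathbf 1_G$. Otherwise output a standard Gaussian without drawing any copies. Its output law $q$ satisfies*

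$$
\mathrm{KL}\big(q\,\|\,\mathcal N(\alpha,I)\big)\le e^{-m}.
$$

*The bound still holds if, with probability at most $e^{-8m}$, the generation of the copies is aborted and a standard Gaussian is returned.*

*Proof.* Let $p=\varphi(\cdot-\alpha)$, and suppose first that $N\le m$. A union bound gives $\int_{G^c}\varphi\le2me^{-32m}\le e^{-31m}$. By Cauchy–Schwarz and Lemma 2(2),

$$
\omega:=\int_{G^c}|P|\varphi\le2^me^{-31m/2}\le e^{-14m}.
$$

The normalizing constant $\int_GP\varphi$ is within $\omega$ of one. Hence the conditional output density is within $2\omega$ of $P\varphi$ in $L^1$, and it is at most $2^{m+1}\varphi$.

By Lemma 2(2) and (6), the values $N>m$ contribute at most $e^{-8m}$ to the $L^1$ error. Aborting contributes at most $2e^{-8m}$. Averaging and using (4), we get

$$
\|q-p\|_1\le4e^{-8m}\le e^{-5m},\qquad \chi^2(q\|p)\le4^{m+1}\int\frac{\varphi^2}p=4^{m+1}e^{\|\alpha\|^2}\le e^{3m}.
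$$

For $x\ge0$ we have $x\log x-x+1\le|x-1|^{3/2}$. For $x\le1$ this follows from $\log x\le x-1$, and for $x\ge1$ from integrating $\log s\le\sqrt{s-1}$. Apply it with $x=q/p$ and use Cauchy–Schwarz:

$$
\mathrm{KL}(q\|p)\le\sqrt{\|q-p\|_1\,\chi^2(q\|p)}\le e^{-m}.\qquad∎
$$

**Lemma 4.** *Suppose also that $m\ge d$. There is a sampler with output law exactly $\mathcal N(\alpha,I)$ that draws at most $\lambda$ copies of $Y$ on average, and needs the value of $\alpha$ with probability at most $2e^{-m}$.*

*Proof.* Let $G_0=\{\|z\|\le8\sqrt m\}$, which is contained in $G$. Gaussian concentration gives $\int_{G_0^c}\varphi\le e^{-24m}$. For $N\le m$, Cauchy–Schwarz then shows that $\int_{G_0}P\varphi$ is within $e^{-11m}$ of one. Thus $(1-e^{-m})P\varphi\mathbf 1_{G_0}$ is nonnegative and has mass at most one.

If $N\le m$, output a point from this sub-probability density, and declare failure with the remaining probability. If $N>m$, declare failure. The probability of failure is at most $e^{-m}+e^{-11m}+e^{-8m}\le2e^{-m}$. The successful outputs have sub-probability density

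$$
q_0=(1-e^{-m})\mathbf 1_{G_0}\,\varphi\sum_{N\le m}\pi_N\bar P_N,
$$

which depends on the law of $Y$ only through $\alpha$.

We claim that $q_0\le p=\varphi(\cdot-\alpha)$. On $G_0$ and for $N>m$, Minkowski's inequality gives

$$
|\bar P_N|\le(3/2+\varrho\sqrt N)^N\le(2\sqrt{N/m})^N.
$$

On the same set, $p/\varphi\ge e^{-8a\sqrt m-a^2/2}\ge e^{-m}$. By (4) and (6),

$$
q_0\le(1-e^{-m})(1+e^{-7m})\,p\le p.
$$

On failure, obtain $\alpha$ and draw from the density proportional to $p-q_0$. Failure has probability $\int(p-q_0)$, so the overall output density is $p$. ∎

**Lemma 5.** *Draw $\tau\le n'/4$ items without replacement from $n'$ items, of which $N$ are marked. Let $\mathcal H_N$ be the law of the number of marked items drawn. If $N\ge1$ and $N+j\le n'/2$, then*

$$
\mathrm{Hel}^2(\mathcal H_N,\mathcal H_{N+j})\le\frac{80\,\tau j^2}{n'N}.
$$

*Proof.* The support of $\mathcal H_N$ is contained in that of $\mathcal H_{N+1}$. On the latter, the hypergeometric formula gives

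$$
\frac{\mathcal H_N(x)}{\mathcal H_{N+1}(x)}-1=\frac{(N+1)\tau-(n'+1)x}{(N+1)(n'-N-\tau+x)}.
$$

The denominator is at least $(N+1)n'/4$. Under $\mathcal H_{N+1}$, the count $x$ has mean $\tau(N+1)/n'$ and variance at most this mean. The numerator therefore has second moment at most $5n'\tau(N+1)$. It follows that

$$
\mathrm{Hel}^2(\mathcal H_N,\mathcal H_{N+1})\le\chi^2(\mathcal H_N\|\mathcal H_{N+1})\le\frac{80\tau}{n'(N+1)}.
$$

The triangle inequality over $j$ steps finishes the proof. ∎

For the lower bounds we rescale the losses so that $\mu=1$. This leaves $\kappa$ and $R$ unchanged.

**Lemma 6.** *Let $d\ge2$, $\kappa\ge8$ and $\kappa r\le1$. Fix $k$ and put $n'=|D_k|$. Take $p=(p_1,p_2,0,\dots,0)$ with $\|p\|\le R$, and marks $s_i\in\{0,1\}$ for $i\in D_k$, with sum $N$. Give the batches before $F_k$ zero loss, and set*

$$
\ell_i(w)=\tfrac12\|w-p\|^2+\tfrac\kappa4s_iw_2^2\quad(i\in D_k),\qquad \ell_i(w)=\tfrac\kappa8(w_1+w_2)^2\quad(i\in F_k).
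$$

*These losses satisfy the assumptions of Section 3. There are numbers $\gamma\in[\theta/12,1/4]$, $\xi\in[\gamma^2,1]$ and $\nu$, independent of $p$ and of the marks, such that*

$$
w_{k-1}^*=(\nu p_1-\gamma x,\;x,\;0,\dots,0),\qquad w_k^*=\Big(\frac{p_1}2,\;\frac{p_2}H,\;0,\dots,0\Big),
$$

*where $H=2+\kappa N/(2n')$ and $x=(p_2-\gamma p_1)/(H+\xi)$.*

*Proof.* Each loss is at most $R^2/2=M$ at zero. Each regularized Hessian has norm at most $2+\kappa/2\le\kappa$. The formula for $w_k^*$ is immediate.

Put $r'=b/n'\le1/4$ and $g=\kappa r'/4\in[\theta/4,\theta/2]$. The first two coordinates of $w_{k-1}^*$ solve

$$
(2+r'+g)w_1+gw_2=p_1,\qquad gw_1+(H+r'+g)w_2=p_2 .
$$

Eliminating $w_1$ gives the claim with $\nu=1/(2+r'+g)$, $\gamma=g\nu$ and $\xi=r'+g(1-\gamma)$. The stated ranges follow from $1/3\le\nu\le1/2$. ∎

**Theorem 3 (Formal upper bound).** *Under the assumptions of Section 3, there are training algorithms and stateless procedures with the following guarantees, for every dataset, every request sequence and all $k\le K$.*

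*(a) For any $\tau\ge C\kappa(1+\Lambda)$, each request takes at most $\tau$ queries, and*

$$
\boxed{\mathrm{KL}_k\le(k+1)\,e^{-\tau/(160\kappa)}.}
$$

*(b) Each request takes $O\big(1+\kappa\Lambda+\kappa\sqrt{\Lambda(d+\log n)}\big)$ queries in expectation, and $\mathrm{KL}_k=0$.*

*By (2), the same bounds hold for the remaining information.*

*Proof.* Take $X$ from Lemma 1, $Y=X/\sqrt t$ and $a=8\theta R/\sqrt t$. Since $t\ge\sigma^2/(2K_*)$, we have $a^2\le128\Lambda$.

(a) Let $m=\lfloor\tau/(80\kappa)\rfloor$. For $C$ large enough, $m\ge\max\{1,\ C_0a^2,\ \tau/(160\kappa)\}$. Generate $\Delta_k/\sqrt t$ by Lemma 3, aborting if more than $80\kappa m$ queries would be needed. By Lemma 1 this has probability at most $e^{-8m}$. Hence $\Delta_k$ has divergence at most $e^{-m}$ from its ideal law in (3).

For training, apply the same sampler to $U_{D_0}/\sqrt{v_0}$ with parameter $\max\{m,\lceil8C_0R^2/\sigma^2\rceil\}$. This gives $\mathrm{KL}_0\le e^{-m}$ with $O(\tau+\kappa R^2/\sigma^2)$ queries. Alternatively, run any solver to mean squared error $2v_0e^{-m}$ and add $\mathcal N(0,v_0I)$. Convexity of the divergence gives the same bound on $\mathrm{KL}_0$.

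For fixed data and requests, $w_0,\Delta_1,\dots,\Delta_k$ are independent. Their joint divergence from the ideal product law is therefore at most $(k+1)e^{-m}$. The weights $w_k$ are a fixed linear function of them, and under the ideal law this function has distribution $\mathcal N(w_k^*,v_kI)$. Data processing proves (a).

(b) Use Lemma 4 with $m=\lceil C_0a^2+d+\log n\rceil$. A quadratic is determined up to a constant by $d+1$ gradients, so $n(d+1)$ queries determine $\alpha$. The expected cost is at most

$$
9\kappa\cdot16a\sqrt m+2e^{-m}n(d+1)\le144\,\kappa a\sqrt m+2,
$$

which has the stated order. Train by applying the same construction to $U_{D_0}/\sqrt{v_0}$. Then $w_0$ and every $\Delta_k$ have exactly their ideal laws. ∎

**Remark 1 (Arithmetic).** In Lemma 3, one can propose $z\sim\varphi$ and accept with probability $\mathbf 1_G(z)P(z)/2^N$, evaluating $P$ by (5). This takes $O(d\,8^N)$ expected operations.

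To keep $N$ small, run the sampler $J$ times on $Y/\sqrt J$ and return the sum divided by $\sqrt J$. This requires only $m\ge C_0a^2/J$, and it gives divergence at most $Je^{-m}$. Let $\delta=\varepsilon/(K+1)$. Two choices achieve divergence at most $\delta$ per request.

- Take $m=\lceil\log((1+C_0a^2)/\delta)\rceil$ and $J=\lceil C_0a^2/m\rceil$. The budget remains $O(\kappa\Lambda+\kappa\log(1/\delta))$, and the samplers take $d\cdot\mathrm{poly}(1+\Lambda,1/\delta)$ expected operations.
- Take $m=\lceil C\log((2+a)/\delta)\rceil$ and $J=\lceil C_0a^2m\rceil$. Each run then has $\lambda\le1$, so $\mathbb E8^N\le e^7$. A request takes $O(\kappa J)$ queries and $O(\kappa Jd)$ further operations in expectation.

The lower bounds hold in a stronger access model. The procedure sees all of $F_k$ for free, and one *read* reveals the entire loss of an adaptively chosen sample of $D_k$. Training and arithmetic are unrestricted.

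**Theorem 4 (Formal lower bound).** *Let $d\ge2$, $\kappa\ge8$ and $\kappa r\le1$. Suppose a training algorithm and a stateless procedure satisfy*

$$
\mathrm{Hel}^2\big(\operatorname{law}(w_k),\mathcal N(w_k^*,v_kI)\big)\le\varepsilon\qquad(0\le k\le K)
$$

*for every dataset and request sequence. This holds in particular if every $\mathrm{KL}_k\le\varepsilon$.*

*(a) If $\Lambda\ge C$, $\sqrt\varepsilon\le1/360$, and each request takes at most $\tau$ reads, then*

$$
\boxed{\tau\ge c\min\Big\{\kappa\Lambda,\ \frac n{1+K_*\sqrt\varepsilon}\Big\}.}
$$

*(b) If $\varepsilon=0$ and $d\ge3$, then each request takes at least $c\min\{n,\kappa\theta R\sqrt d/\sigma\}$ expected reads on some dataset. If also $K=1$ and $\Lambda\ge C$, the worst-case expected number of reads is at least $c\min\{n,\kappa\Lambda+\kappa\sqrt{\Lambda d}\}$.*

*Proof of (a).* We first assume $\sqrt\varepsilon\le1/(180K_*)$ and prove $\tau\ge c\min\{n,\kappa\Lambda\}$. We construct two datasets that are easier to tell apart from the weights after a deletion than before it. The reads must supply the difference.

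*Choice of the request.* Some $k$ has $v_k-v_{k-1}\le\sigma^2/K$. Fix it and put

$$
v=v_{k-1},\qquad t=\frac{\sigma^2}{K_*},\qquad\rho=\frac t{v+t},\qquad A=\sqrt{v+2t},\qquad\eta=A-\sqrt v .
$$

Then $v_k\le v+t$, $\Lambda=\theta^2R^2/t$, and $1\ge\rho\ge1/(2K_*)\ge\theta/2$. We also have $\eta\le2\sqrt{t\rho}$ and $A\le\sqrt{2t\rho}/\rho$. With $\gamma$ from Lemma 6, it follows that

$$
\max\{A,\ \eta/\gamma\}\le24\sqrt{t\rho}/\theta. \tag{7}
$$

*Choice of the datasets.* Let $n'=|D_k|$, so that $n'\ge n/2\ge\kappa/2$. We may assume $\tau\le n'/4$, since otherwise the claim holds. Set

$$
u_0=48\sqrt{\rho/\Lambda},\qquad N_0=\lceil n'/\kappa\rceil,\qquad j=\lceil32u_0n'/\kappa\rceil,\qquad N_1=N_0+j.
$$

If $\Lambda\ge1536^2$, then $j\le N_0$, and so $N_1\le4n'/\kappa\le n'/2$. The values $H^{(0)},H^{(1)}$ of $H$ in Lemma 6 for $N=N_0,N_1$ thus lie in $[2,4]$, and

$$
u:=\frac1{H^{(0)}}-\frac1{H^{(1)}}\ge\frac{\kappa j}{32n'}\ge u_0 .
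$$

Choose $p_1=\eta/(\gamma u)$ and $p_2=A/u$. By (7), both are at most $R/2$.

After the deletion, the two minimizers are at distance $p_2u=A$. Before it, since $p_2-\gamma p_1=\sqrt v/u$, they are at distance

$$
\frac{\sqrt{1+\gamma^2}\,\sqrt v}{(1+\xi/H^{(0)})(1+\xi/H^{(1)})}\le\sqrt v .
$$

Here we used $(1+\xi/4)^2\ge1+\gamma^2/2\ge\sqrt{1+\gamma^2}$.

*Comparison of affinities.* The affinity $\mathrm{Aff}(f,g)=\int\sqrt{fg}=1-\mathrm{Hel}^2(f,g)/2$ is multiplicative over product laws and cannot decrease under a Markov kernel. For Gaussians of covariance $vI$ whose means are at distance $s$, it equals $e^{-s^2/(8v)}$. So the two reference laws have affinity at least $e^{-1/8}$ before request $k$. After it, their affinity is at most $e^{-A^2/(8(v+t))}=e^{-(1+\rho)/8}$.

For $l\in\{0,1\}$, place $N_l$ marks uniformly at random, and run request $k$ on an input drawn exactly from the reference law at time $k-1$. That law does not depend on the placement. Call the output law $Q_l$.

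For each placement, data processing and the triangle inequality put the output within Hellinger distance $2\sqrt\varepsilon$ of the reference law at time $k$. By convexity of $\mathrm{Hel}^2$, the same holds for $Q_l$. Hence

$$
\mathrm{Aff}(Q_0,Q_1)\le e^{-(1+\rho)/8}+4\sqrt\varepsilon .
$$

Whichever new indices the procedure reads, the marks it sees are distributed as draws without replacement. Given the number of marks among $\tau$ such draws, their order is uniform. Thus $Q_0$ and $Q_1$ arise by applying the same kernel to the input and an independent count with law $\mathcal H_{N_l}$. This gives

$$
\mathrm{Aff}(Q_0,Q_1)\ge e^{-1/8}\big(1-\tfrac12\mathrm{Hel}^2(\mathcal H_{N_0},\mathcal H_{N_1})\big).
$$

Since $1-e^{-\rho/8}\ge\rho/9$ and $\sqrt\varepsilon\le\rho/90$, the last two displays imply $\mathrm{Hel}^2(\mathcal H_{N_0},\mathcal H_{N_1})\ge\rho/9$. Lemma 5 now yields

$$
\frac\rho9\le\frac{80\tau\kappa j^2}{n'^2}\le C\tau\Big(\frac\rho{\kappa\Lambda}+\frac\kappa{n^2}\Big).
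$$

Finally $\kappa/n\le\theta\le2\rho$. Dividing by $\rho$ gives $\tau\ge c\min\{n,\kappa\Lambda\}$.

*Larger $\varepsilon$.* Let $q=\max\{1,\lceil180K_*\sqrt\varepsilon\rceil\}$. Then $q\le K_*$, because $\sqrt\varepsilon\le1/360$. Merge each block of $q$ consecutive requests into one. The result is a stateless procedure for $\lfloor K/q\rfloor$ requests, with budget $q\tau$ and parameters

$$
\tilde\theta=q\theta\le1,\qquad\frac{K_*}{2q}\le\tilde K_*\le\frac{K_*}q,\qquad\tilde\Lambda\ge\frac{q\Lambda}2 .
$$

We have $\sqrt\varepsilon\le1/(180\tilde K_*)$, so the case already proved applies. It gives $q\tau\ge c\min\{n,q\kappa\Lambda\}$, which is (a).

*Proof of (b).* Fix $k$. As the base dataset, take that of Lemma 6 with no marks and $p=(R,0,\dots,0)$. Write $w^-$ and $w^+=p/2$ for its minimizers before and after request $k$. Then $|w_2^-|\ge\theta R/36$ and $\|w^-\|\le R$. Hence the plane of the first two coordinates contains a unit vector $e_0\perp w^-$ with $\langle e_0,w^+\rangle\ge\theta R/72$.

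Fix $i\in D_k$ and a unit vector $e$ orthogonal to this plane, and let $x=(e_0+e)/\sqrt2$. Modify the dataset by adding $\frac\kappa4\langle x,w\rangle^2$ to $\ell_i$. The assumptions of Section 3 still hold. Since $x\perp w^-$, the minimizer before the request is unchanged, and so is the law of $w_{k-1}$. The minimizer after the request becomes $w^+-sx$, where

$$
s=\frac{\kappa/(2n')}{2+\kappa/(2n')}\,\langle x,w^+\rangle\ge\frac{c\,\kappa\theta R}n .
$$

The number $s$ does not depend on $e$.

On the base dataset, let $f_i(z)$ be the probability that sample $i$ is not read during request $k$, given $w_k=w^++z$. Executions that do not read $i$ behave identically on the two datasets. Comparing the two Gaussian output densities gives, for almost every $z$,

$$
f_i(z)\le\exp\big(-s\langle x,z\rangle/v_k\big).
$$

Let $z_\perp$ be the component of $z$ orthogonal to the plane. Taking the infimum over a countable dense set of directions $e$ gives

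$$
f_i(z)\le\exp\Big(-\frac{s\,(\langle e_0,z\rangle+\|z_\perp\|)}{\sqrt2\,v_k}\Big).
$$

By symmetry and the Paley–Zygmund inequality, the events $\langle e_0,z\rangle\ge0$ and $\|z_\perp\|^2\ge(d-2)v_k/4$ hold together with probability at least $3/32$. As $v_k\le\sigma^2$, sample $i$ is read with probability at least $c\min\{1,s\sqrt d/\sigma\}$. Summing over the at least $n/2$ samples of $D_k$ proves the first claim.

For $K=1$ this bound equals $c\min\{n,\kappa\sqrt{\Lambda d}\}$. Now let $\bar\tau$ bound the expected number of reads on all datasets, and stop the procedure before it exceeds $2\cdot360^2\,\bar\tau$ reads. By Markov's inequality, the stopped procedure has squared Hellinger error at most $360^{-2}$. Part (a) gives $\bar\tau\ge c\min\{n,\kappa\Lambda\}$. Combining the two bounds proves the second claim. ∎
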